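# Optimal Approximation of Smooth Cycles via Contractive Switching Affine Systems with Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a smooth periodic motion in $\mathbb R^n$ can be reproduced by a continuous switching affine system with a common quadratic Lyapunov function and a two-valued periodic input. The partition and all parameters are free, and only the number $m$ of input switchings per period is limited. Exactly two cases occur. If the cycle lies in a hyperplane, or if an affine image of it is a uniform circular motion, two switchings give arbitrarily small errors. For every other $C^\infty$ cycle, the optimal error is of exact order $1/m$, so refining the partition cannot remove it. For real-analytic cycles in the plane, the lower bound persists when the quadratic Lyapunov function is replaced by an arbitrary norm. For vector inputs with $q\le m$ values, the exact order is $1/(mq)$, provided that the cycle has constant speed in no nonzero quadratic seminorm. The oscillators of Van der Pol and Goodwin serve as examples.

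## 1 Introduction

Periodic motions in biology and engineering are often known through samples, while their analysis calls for a model with provable stability. Hanke, Liu, and Stursberg [1,2] fit to such data a continuous switching affine system driven by a square wave. A common quadratic Lyapunov function makes the model contractive, so it has a globally stable limit cycle [3]. It is suggested in [1] that a suitable choice of regions makes the approximation arbitrarily accurate in principle. This raises two questions: which cycles can be approximated in this way, and how many input switchings do the others need?

Oscillators with cycles of prescribed shape can be built when no constant contraction metric is required [4]. For a given contractive system, the periodic response is approximated in [5], and periodic solutions under switching inputs are studied in [6]. Rounding a relaxed input to a binary one causes an error proportional to the mesh size [7]. This requires the target to be a trajectory of the relaxed system already, which is the main difficulty when one input has to move $n$ states.

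The closest known obstructions concern unforced systems. A nonexpansive flow acts isometrically on its limit sets [8]. Duvall and Sontag [9] show that these are limit sets of linear systems if the norm is strictly convex, and that a periodic orbit in the plane forces the norm to be Euclidean. Their arguments follow one vector field around the whole orbit. They do not apply to forced systems, whose chords may grow between points at which the input differs, or to sequences of models whose gains diverge and whose norms degenerate.

The present work answers both questions for $C^\infty$ cycles in every dimension. With $m$ switchings of a two-valued input, the optimal error is zero for an explicit class of *resonant* cycles, and it is of exact order $1/m$ for all others (Theorem 1). In particular, the only smooth simple planar cycles that can be approximated with the square wave of [1] are harmonically traversed ellipses, for which one linear system suffices. For analytic planar cycles, no other norm improves the order (Theorem 2). Theorem 3 gives the joint dependence on the numbers of switchings and input values under a nondegeneracy condition on the speed.

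The paper is structured as follows. Section 2 defines the models and the error. Section 3 constructs approximating models. Section 4 proves the matching lower bounds and gives examples, and Section 5 concludes.

## 2 Problem Description

Time is scaled so that the period is $2\pi$. A *cycle* is a $2\pi$-periodic $C^\infty$ map $\gamma:\mathbb R\to\mathbb R^n$, $n\ge2$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the supremum norm of a signal. Fourier coefficients are written $\hat\gamma_l$.

The models have the form
$$\dot x=f(x)+Bu(t),\qquad f(x)=A_ix+b_i\ \text{ for }x\in P_i. \tag{1}$$
Here, finitely many polyhedra $P_i$ with nonempty interiors partition $\mathbb R^n$, the map $f$ is continuous, and $u$ is $2\pi$-periodic and piecewise continuous.

**Definition 1 (Contractive and Nonexpansive Models).** The model (1) is *contractive* if some $Q\succ0$ satisfies $A_i^TQ+QA_i\prec0$ for all $i$. It is *nonexpansive* in a norm $N$ if, for every input, the $N$-distance between any two solutions is nonincreasing. □

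Contractivity is the requirement imposed in [1].

**Lemma 1 ([3]).** *A contractive model is nonexpansive in the norm $|v|_Q=(v^TQv)^{1/2}$. It has a unique $2\pi$-periodic solution $x^*$, which attracts all solutions.* □

An *$(m,q)$-input* is a piecewise constant periodic input, of any dimension, with at most $m$ switchings per period and at most $q$ values. For $q=2$, a constant can be absorbed into the $b_i$, so $u$ may be taken scalar with values $\pm1$. The synthesis in [1] uses the $(2,2)$-input
$$u(t)=-1\ \text{ on }[0,\pi),\qquad u(t)=1\ \text{ on }[\pi,2\pi). \tag{2}$$

**Definition 2 (Optimal Errors).** For $m,q\ge2$, let
$$E_{m,q}(\gamma)=\inf\|x^*-\gamma\|,\qquad \bar E_{m,q}(\gamma)=\inf\frac1{2\pi}\int_0^{2\pi}|x^*-\gamma|\,dt,$$
with both infima taken over all contractive models in $\mathbb R^n$ with $(m,q)$-inputs. □

No bound is imposed on the number of regions, the size of the parameters, or the condition number of $Q$. As in [1], model and target are compared at equal times. Clearly $\bar E_{m,q}\le E_{m,q}\le E_{m,2}$.

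**Definition 3 (Resonant Cycle).** A cycle is *resonant* if there are a nonzero row $r\in\mathbb C^{1\times n}$, an integer $k\ge1$, and $\alpha_0,\alpha_1\in\mathbb C$ such that
$$r\gamma(t)=\alpha_0+\alpha_1e^{ikt}\quad\text{for all }t. \tag{3}$$
It is *flat* if this is possible with $\alpha_1=0$, i.e., if it lies in a real hyperplane. □

Condition (3) says that the vectors $\hat\gamma_l$ with $l\notin\{0,k\}$ fail to span $\mathbb C^n$. Resonance is therefore exceptional: it is excluded by the open and dense condition $\det(\hat\gamma_{-1},\dots,\hat\gamma_{-n})\ne0$.

## 3 Synthesis of Approximating Limit Cycles

### 3.1 Construction of the Dynamics

An affine change of coordinates preserves the model class and changes errors by at most a fixed factor. In suitable coordinates $x=(y,z)$, the models built in this section are cascades
$$\dot y=Ay+B_1u,\qquad \dot z=-z+g(y), \tag{4}$$
where $A$ is Hurwitz and $g$ is continuous and piecewise affine with finitely many pieces.

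Such a cascade is contractive by the standard weighting argument (cf. [11]). Let $A^TQ_1+Q_1A=-I$ and $Q=\operatorname{diag}(Q_1,\theta I)$. On a region where $g$ has Jacobian $G_i$, the Lyapunov form is $-|y|^2+2\theta z^TG_iy-2\theta|z|^2$. It is negative definite for all $i$ if $\theta>0$ is small.

For a bounded periodic signal $w$, let $\mathcal Rw(t)=\int_0^\infty e^{-s}w(t-s)\,ds$ be the periodic solution of $\dot z=-z+w$. If $W$ is periodic and Lipschitz, then $\mathcal R\dot W=W-\mathcal RW$. Hence
$$\|\mathcal Rw\|\le\|w\|,\qquad \|\mathcal Rw\|\le2\int_0^{2\pi}|w|\,dt,\qquad \|\mathcal R\dot W\|\le2\|W\|. \tag{5}$$
Split the target as $\gamma=(\eta,\zeta)$ and put $w=\dot\zeta+\zeta$. The periodic solution of (4) then satisfies
$$z-\zeta=\mathcal R[g(y)-w]. \tag{6}$$

### 3.2 Resonant Cycles with Two Switchings

The idea is to make $y$ follow $\eta$ while its value also identifies the time, so that $g$ can read off $w$. Linear filters with static readouts are a classical approximation device [12]. Here the filter must be housed in the given state coordinates.

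**Proposition 1.** *If $\gamma$ is resonant, then $E_{2,2}(\gamma)=0$. The input (2) suffices if $\gamma$ is flat or if $k$ in (3) is odd.*

*Proof.* Suppose that the periodic signal $y$ is injective on a compact set $K\subset\mathbb R/2\pi\mathbb Z$ whose complement has measure at most $\varepsilon$. By Tietze's theorem, $w\circ(y|_K)^{-1}$ has a continuous extension bounded by $\|w\|$. Interpolate this extension on a fine triangulation of a cube containing the range of $y$, and precompose with the coordinatewise projection onto the cube. This yields an admissible $g$ with $|g|\le\|w\|$ everywhere and $|g(y)-w|\le\varepsilon$ on $K$. By (5) and (6),
$$\|z-\zeta\|\le(1+4\|w\|)\varepsilon .$$
It remains to find, for every $\varepsilon>0$, such a signal $y$ arbitrarily close to $\eta$.

*Case 1: $\gamma$ is flat.* Choose coordinates in which $y$ is scalar and $\eta=0$. Use (2) and $\dot y=-\lambda(y-\delta u)$, with $\lambda>1$ and $\delta>0$. The periodic solution satisfies $|y|<\delta$ and is strictly monotone on each half period. From time $1/\lambda$ after each switching, it has the sign of $u$. Removing these two initial intervals gives $K$, with a complement of measure $2/\lambda$. Take $\lambda$ large and $\delta$ small.

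*Case 2: $\alpha_1\ne0$.* The real and imaginary parts of $y=(rx-\alpha_0)/\alpha_1$ are independent affine coordinates, and $\eta(t)=e^{ikt}$. Choose a $(2,2)$-input with $\hat u_k\ne0$. For odd $k$, take (2). For even $k$, take $u=1$ on $[0,\pi/k)$ and $u=-1$ on the rest of the period. Set
$$\dot y=(ik-\delta)y+\frac{\delta}{\hat u_k}u,\qquad\text{so that}\qquad \hat y_l=\frac{\delta\,\hat u_l}{\hat u_k\,(\delta+i(l-k))}.$$
Then $\hat y_k=1$, and the Cauchy–Schwarz inequality gives $\|y-\eta\|=O(\delta)$ as $\delta\downarrow0$.

On the two input intervals, $\dot y=(ik-\delta)(y-p_\pm)$ with distinct centers $p_\pm=O(\delta)$. For small $\delta$, each of the two arcs is a logarithmic spiral. It is injective because the distance to its center decreases strictly. The two vector fields are transversal off the line through $p_+$ and $p_-$, and each arc meets that line finitely often. Transversal intersections are isolated, so $y$ is injective outside a countable set of times. The complement of this set contains compact sets $K$ of nearly full measure. □

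### 3.3 Arbitrary Cycles with $m$ Switchings

In general, pulse-width modulation lets one coordinate $y$ zigzag along its target. Each level of $y$ may then be visited many times, so time can no longer be read from $y$. The remedy is to take $g$ as the derivative of a sum of narrow bumps, one at each peak value of $y$. To leading order, passing through a bump has no net effect on $z$, whereas turning around at its center displaces $z$ by a prescribed vector.

**Proposition 2.** *For every cycle $\gamma$ there is $C$ such that $E_{m,2}(\gamma)\le C/m$ for all $m\ge2$. The bound is achieved with at most $2m+1$ regions, separated by parallel hyperplanes.*

*Proof.* One fixed linear model covers any finite set of values of $m$, so let $m$ be large. Put $M=\lfloor m/2\rfloor$ and $h=2\pi/M\le1$, and read indices modulo $M$. Let $y$ be the first coordinate, with
$$\dot y=-y+\beta u,\qquad \beta=2\|\eta\|+2\|\dot\eta\|+6 .$$

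*Step 1: the input.* Choose numbers $a_j$ with $|a_j-\eta(jh)|<h$, so that $|a_{j+1}-a_j|<(\|\dot\eta\|+2)h$. Starting from $a_j$, the constant inputs $1$ and $-1$ move $y$ up and down, respectively, by at least
$$(\beta-|a_j|)(1-e^{-h})>(\|\dot\eta\|+2)h$$
in time $h$. Hence there is $t_j\in(jh,(j+1)h)$ such that $u=1$ on $[jh,t_j)$ and $u=-1$ on $[t_j,(j+1)h)$ steer $a_j$ to $a_{j+1}$.

This defines an input with $2M\le m$ switchings and a periodic solution with $y(jh)=a_j$. Since $|y|<\beta$ and $|\dot y|<2\beta$,
$$\|y-\eta\|\le(2\beta+\|\dot\eta\|+1)h. \tag{7}$$
For large $m$, it follows that $|y|\le\beta/2$ and $|\dot y|\ge\beta/2$.

*Step 2: distinct turning values.* Let $p_j=y(t_j)$. Adding the durations of the rise and the fall gives
$$\frac{\beta+p_j}{\beta-p_j}=e^h\,\frac{\beta+a_{j+1}}{\beta-a_j}.$$
The right-hand sides and the functions $(\beta+a_j)/(\beta-a_j)$ are $2M$ distinct rational functions of $(a_0,\dots,a_{M-1})$. Indeed, different indices give different poles, and the two kinds differ at the origin. The admissible $a_j$ form an open set, so they can be chosen to make all $2M$ numbers $a_j,p_j$ distinct.

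*Step 3: the coupling.* Let $\psi(s)$ equal $1-2s^2$ for $|s|\le\frac12$, equal $2(1-|s|)^2$ for $\frac12\le|s|\le1$, and vanish otherwise. Choose $\delta>0$ such that the intervals $[p_j-\delta,p_j+\delta]$ are disjoint and contain no $a_i$. Define
$$w_j=\int_{jh}^{(j+1)h}w\,dt,\qquad G(y)=\sum_j\frac{\beta^2-p_j^2}{2\beta}\,w_j\,\psi\Big(\frac{y-p_j}{\delta}\Big),\qquad g=G' .$$
Then $g$ is continuous and piecewise affine, with at most $4M+1$ pieces.

*Step 4: the error.* Put $H=G(y)/\dot y$, so that $\|H\|\le h\|w\|$. Between switchings, $\ddot y=-\dot y$ and therefore $\dot H=g(y)+H$. The signal $H$ is continuous at $jh$, since $G(a_j)=0$. At $t_j$, it jumps by
$$-G(p_j)\Big(\frac1{\beta+p_j}+\frac1{\beta-p_j}\Big)=-w_j .$$
Let $W$ be the periodic signal that vanishes at each $jh$, jumps by $w_j$ at $t_j$, and satisfies $\dot W=-w$ elsewhere. Then $\|W\|\le h\|w\|$. The sum $H+W$ is continuous and piecewise $C^1$, and
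$$g(y)-w=\tfrac{d}{dt}(H+W)-H .$$
By (5) and (6), $\|z-\zeta\|\le5h\|w\|$. Together with (7), this proves the claim. □

### 3.4 Example for Partitions with a Common Center

The planar partitions in [1] consist of cones around the center of the data. Such partitions cannot replace the parallel hyperplanes in Proposition 2.

**Proposition 3.** *Let $\gamma=(\cos\theta,\sin\theta)$ with $\theta(t)=t+\sin(100t)/200$. There is $c>0$ such that $\|x^*-\gamma\|\ge c$ for every contractive model whose regions are cones with apex $0$, under every scalar periodic input.*

*Proof.* Continuity at $0$ makes all $b_i$ equal to one vector $b$. Choose a unit vector $\ell\perp B$ and a positively oriented orthonormal basis $\nu_1,\nu_2$, with $\nu_2$ a positive multiple of $Q^{-1}\ell$. Then $\ell^TA_i\nu_2<0$ for all $i$. Let $\varphi$ be the polar angle in this basis. By positive homogeneity of $f-b$, solutions satisfy, for $|\varphi|<\pi/2$,
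$$\frac{\ell^T\dot x}{\nu_1^Tx}=\ell^T\big(f(\nu_1+\nu_2\tan\varphi)-b\big)+\frac{\ell^Tb}{\nu_1^Tx}. \tag{8}$$
The first term on the right decreases with $\varphi$.

Suppose that $x^*\to\gamma$ uniformly along a sequence of models. Pass to a subsequence along which $\ell,\nu_1,\nu_2$ converge and $\ell^Tb$ has a fixed sign. In the limiting basis, consider the arc $-\pi/4<\varphi<0$ of $\gamma$ if $\ell^Tb\ge0$, and the arc $0<\varphi<\pi/4$ otherwise.

Take two disjoint compact time intervals on this arc. Far along the sequence, every value of (8) on the earlier interval is at least every value on the later one. The weighted means $\int\ell^T\dot x^*dt\big/\int\nu_1^Tx^*dt$ are ordered in the same way, and they converge to those of $\gamma$. Shrinking the intervals shows that
$$\frac{\ell^T\dot\gamma}{\nu_1^T\gamma}=\dot\theta\,F(\varphi),\qquad F(\varphi)=\frac{\sin(\varphi_0-\varphi)}{\cos\varphi},$$
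is nonincreasing along the arc, where $\varphi_0$ is the angle of the limiting $\ell$.

On the arc, $|F'|\le2$. On some subarc of length $\pi/16$, also $|F|\ge\sin(\pi/16)>1/6$. Since $\frac12\le\dot\theta\le\frac32$, traversing this subarc takes time at least $\pi/24$, during which $\ddot\theta$ attains both values $\pm50$. Thus the derivative $\ddot\theta F+\dot\theta^2F'$ is somewhere at least $50/6-9/2>0$, a contradiction. □

## 4 Limits of the Achievable Accuracy

### 4.1 A Necessary Condition on Chords

Since the gains of the models are unbounded, their vector fields need not converge. The following lemma therefore uses only distances between points at which the input has the same value. Its conclusion is a local form of dissipativity in the sense of Kato [13].

**Lemma 2.** *Fix $q$ and a cycle $\gamma$. For each $j$, let $x_j$ be a $2\pi$-periodic solution of a model with an $(m_j,q)$-input, $m_j\ge2$, which is nonexpansive in a norm $N_j$. Let $\varepsilon_j$ be the mean of $|x_j-\gamma|$, and assume $m_j\varepsilon_j\to0$.*

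*Then there are a nonzero seminorm $N$ and a dense open set $O\subset\mathbb R$ with the following property. Every point of $O$ has a neighborhood such that, for all $s,t$ in it, the vectors $d=\gamma(t)-\gamma(s)$ and $d'=\dot\gamma(t)-\dot\gamma(s)$ satisfy*
$$N(d)\le N(d-\lambda d')\quad\text{for all }\lambda>0. \tag{9}$$
*If all $N_j$ are quadratic norms, then $N=|\cdot|_Q$ for a nonzero $Q\succeq0$.*

*Proof.* Normalize $\max_{|v|=1}N_j(v)=1$. The $N_j$ are then 1-Lipschitz, so a subsequence converges locally uniformly to a nonzero seminorm $N$. The limit is quadratic if the $N_j$ are.

Choose positive $\rho_j\to0$ with $m_j\varepsilon_j\le\rho_j^3$, and put $\tau_j=\rho_j/m_j$. Call a time $t$ *good* if the input is constant on $(t,t+\tau_j)$ and $|x_j-\gamma|\le\rho_j\tau_j$ holds at both endpoints. By Markov's inequality, the fraction of times that are not good is at most
$$\frac{m_j\tau_j}{2\pi}+\frac{2\varepsilon_j}{\rho_j\tau_j}\le3\rho_j .$$
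Sort the good times into sets $S_j^1,\dots,S_j^q$ according to the input value.

If $s,t$ lie in the same set, then $x_j(s+\cdot)$ and $x_j(t+\cdot)$ solve the same equation on $[0,\tau_j]$. Nonexpansiveness and Taylor's formula give
$$N_j(d+\tau_jd')\le N_j(d)+4\rho_j\tau_j+\|\ddot\gamma\|\tau_j^2 .$$
By convexity of $N_j$, for every $\lambda>0$,
$$\frac{N_j(d)-N_j(d-\lambda d')}{\lambda}\le\frac{N_j(d+\tau_jd')-N_j(d)}{\tau_j}\le4\rho_j+\|\ddot\gamma\|\tau_j. \tag{10}$$

Pass to a subsequence such that, for each $a\le q$, either the sets $S_j^a$ are all empty or their closures converge in the Hausdorff metric to a compact set $S^a\subset\mathbb R/2\pi\mathbb Z$. By (10), the inequality (9) holds whenever $s,t$ belong to the same $S^a$. The good times become dense, so these finitely many closed sets cover the circle. Their boundaries are nowhere dense. Hence the union $O$ of their interiors is dense. □

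### 4.2 Models with a Common Quadratic Lyapunov Function

Euclidean curves whose chord lengths are invariant under time shifts are the screw lines of von Neumann and Schoenberg [10]. For a smooth periodic curve, the one-sided local condition (9) already forces this structure.

**Theorem 1.** *Let $\gamma$ be a $C^\infty$ cycle in $\mathbb R^n$, and fix $q\ge2$.*

1. *If $\gamma$ is resonant, then $E_{m,q}(\gamma)=0$ for all $m\ge2$.*
2. *Otherwise, there are $c,C>0$ such that*
$$\frac cm\le\bar E_{m,q}(\gamma)\le E_{m,q}(\gamma)\le\frac Cm\qquad\text{for all }m\ge2 .$$

*Proof.* By Propositions 1 and 2, it suffices to show that $\inf_m m\bar E_{m,q}(\gamma)=0$ implies resonance. Lemmas 1 and 2 provide a nonzero $Q\succeq0$ and a dense set $O$. Put $\xi=Q^{1/2}\gamma$. Squaring (9) and letting $\lambda\downarrow0$ gives, for $t\in O$ and all sufficiently small $h$,
$$\partial_t|\xi(t+h)-\xi(t)|^2\le0. \tag{11}$$

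*Step 1: all products $\Gamma_{a,b}=(\xi^{(a)})^T\xi^{(b)}$ with $a,b\ge1$ are constant.* Use induction on $s=a+b\ge2$, and assume the claim for all smaller sums. The identity $\dot\Gamma_{a,b}=\Gamma_{a+1,b}+\Gamma_{a,b+1}$, applied with $a+b=s-1$, yields
$$\Gamma_{a,s-a}=(-1)^{a-1}\Gamma_{1,s-1},\qquad 1\le a\le s-1 .$$
If $s$ is odd, the symmetry $\Gamma_{s-1,1}=\Gamma_{1,s-1}$ forces all these functions to vanish. If $s$ is even, Taylor expansion and the induction hypothesis give
$$\partial_t|\xi(t+h)-\xi(t)|^2=h^s\sum_{a=1}^{s-1}\frac{\dot\Gamma_{a,s-a}(t)}{a!\,(s-a)!}+O(h^{s+1})=\frac{2h^s}{s!}\,\dot\Gamma_{1,s-1}(t)+O(h^{s+1}).$$
By (11), $\dot\Gamma_{1,s-1}\le0$ on a dense set, hence everywhere. A periodic nonincreasing function is constant, which completes the induction.

*Step 2: resonance.* The $n+1$ vectors $\xi^{(1)}(0),\dots,\xi^{(n+1)}(0)$ satisfy a nontrivial relation $\sum_a\lambda_a\xi^{(a)}(0)=0$. By Step 1, $|\sum_a\lambda_a\xi^{(a)}(t)|^2$ is constant, so the relation holds for all $t$. Taking Fourier coefficients shows that $\xi$ is a trigonometric polynomial.

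Consider the function
$$\dot\xi(t)^T\dot\xi(t+h)=\sum_{k,l}kl\,\hat\xi_k^*\hat\xi_l\,e^{i(l-k)t}e^{ilh}.$$
It is entire in $h$, and its Taylor coefficients $\Gamma_{1,b+1}/b!$ do not depend on $t$. Therefore $\hat\xi_k^*\hat\xi_l=0$ for distinct nonzero $k,l$.

If $\xi$ is constant, any nonzero row of $Q^{1/2}$ shows that $\gamma$ is flat. Otherwise, choose $k\ge1$ with $\hat\xi_k\ne0$ and put $r=\hat\xi_k^*Q^{1/2}$. Then
$$r\gamma(t)=\hat\xi_k^*\hat\xi_0+|\hat\xi_k|^2e^{ikt},$$
which is (3). □

**Corollary 1.** *Let $\gamma$ be a $C^\infty$ cycle that is injective modulo $2\pi$, with $n\in\{2,3\}$. It is a uniform limit of limit cycles of contractive models driven by the square wave (2) if and only if:*

- *for $n=2$, it has the form $\gamma(t)=\gamma_0+\gamma_c\cos t+\gamma_s\sin t$;*
- *for $n=3$, it lies in a plane, or some affine map sends $\gamma(t)$ to $(\cos t,\sin t)$ for all $t$.*

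*Proof.* Sufficiency follows from Proposition 1. Conversely, $\gamma$ is resonant by Theorem 1. For $n=2$, injectivity excludes flatness. If $\gamma$ is not flat, it reads $(e^{ikt},\zeta(t))$ in suitable coordinates, with $\zeta$ absent or scalar. The function $\zeta(t+2\pi/k)-\zeta(t)$ has mean zero and thus a zero. Injectivity therefore forces $k=1$. □

**Remark 1.** The lower bound also applies to sampled errors, as used in [1]. For nonresonant $\gamma$ and fixed $q$, there are $c',C'>0$ such that the mean error over any $n_F\ge C'm$ equidistant samples is at least $c'/m$. Otherwise, there would be a sequence of models and sampling times $\Delta t_j$ with $m_j\varepsilon_j\to0$ and $m_j\Delta t_j\to0$, where $\varepsilon_j$ is the sampled mean. In Lemma 2, choose $\rho_j$ so that $\tau_j$ is a multiple of $\Delta t_j$, and count good sampling instants. The rest of the proof is unchanged. □

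### 4.3 Arbitrary Norms in the Plane

Quadratic Lyapunov functions are conservative, so a weaker requirement might be expected to remove the obstruction. A natural candidate is that $\dot v=A_{\sigma(t)}v$ be uniformly stable under arbitrary switching. Then
$$N(v)=\sup|e^{A_{i_p}t_p}\cdots e^{A_{i_1}t_1}v|,$$
with the supremum over all finite products with $t_j\ge0$, is a norm in which every $A_i$ has nonpositive logarithmic norm. Moreover, $f(x)-f(x')=\bar A(x-x')$ for a convex combination $\bar A$ of the $A_i$. The model is thus nonexpansive in $N$, and the next result covers it.

**Theorem 2.** *Let $\gamma$ be a real-analytic nonresonant cycle in $\mathbb R^2$, and fix $q\ge2$. There is $c>0$ such that the following holds for all $m\ge2$. If a model with an $(m,q)$-input is nonexpansive in any norm, then each of its $2\pi$-periodic solutions has mean distance at least $c/m$ from $\gamma$.*

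*Proof.* Suppose not. Take $N$ and $O$ from Lemma 2, and write $v=\dot\gamma$.

*Step 1: constant speed.* Divide (9) by $t-s$ and let $s\uparrow t$. This gives $N(v)\le N(v-\lambda\dot v)$ on $O$, and by continuity everywhere. Hence $N(v(t-\lambda))\ge N(v(t))-O(\lambda^2)$ uniformly in $t$. So $N(v)$ is nonincreasing, and by periodicity constant.

If $N$ had a nontrivial kernel, then $N(x)=|\ell^Tx|$ for some $\ell\ne0$. The function $\ell^Tv$ would have constant modulus and mean zero, making $\gamma$ flat. Thus $N$ is a norm, and after scaling, $N(v)=1$.

*Step 2: local regularity of $N$.* Near any $t_1$, analyticity gives $\dot v=(t-t_1)^pw(t)$ with $p\ge0$ and $w(t_1)\ne0$. The vectors $v(t_1)$ and $w(t_1)$ are independent. Indeed, $w(t_1)=\mu v(t_1)$ would imply
$$N(v(t))=1+\frac{\mu}{p+1}(t-t_1)^{p+1}+o(|t-t_1|^{p+1}),$$
contradicting Step 1.

Let $U=\{t:\dot v(t)\ne0\}$, whose complement is discrete. For $t\in U$, the map $(\rho,s)\mapsto\rho v(s)$ is an analytic chart near $(1,t)$, in which $N=\rho$. So $N$ is analytic near $v(t)$. On $U$, write
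$$\ddot v=-\kappa v+a\dot v,\qquad \phi=DN(v),\qquad H=D^2N(v)\succeq0 .$$
Homogeneity of $N$ and differentiation of $N(v)=1$ yield
$$\phi v=1,\qquad \phi\dot v=0,\qquad Hv=0,\qquad \dot v^TH\dot v=\kappa\ge0 .$$
The normalized chord is
$$\bar v_h(t)=\frac{\gamma(t+h)-\gamma(t-h)}{2h}=v+\frac{h^2}{6}\ddot v+\frac{h^4}{120}v^{(4)}+O(h^6).$$
Consequently,
$$N(\bar v_h)=1-\frac{\kappa}{6}h^2+\Big(\frac{\phi v^{(4)}}{120}+\frac{a^2\kappa}{72}\Big)h^4+O(h^6). \tag{12}$$
This expansion may be differentiated in $t$. By (9), $\partial_tN(\bar v_h)\le0$ for $t\in O\cap U$ and small $h$.

*Step 3: the term of order two.* It follows that $\dot\kappa\ge0$ on $U$. If $\kappa$ vanished at a point, it would vanish on an interval to its left. There, $\dot\phi^T=H\dot v=0$, so $\phi v=1$ would hold with a constant row $\phi$. By analyticity this identity would hold for all $t$, although $v$ has mean zero. Hence $\kappa>0$ on $U$.

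Near a zero $t_1$ of $\dot v$, however,
$$\kappa=\frac{\det(\dot v,\ddot v)}{\det(v,\dot v)}=(t-t_1)^p\,\frac{\det(w,\dot w)}{\det(v,w)}\longrightarrow0 .$$
This is impossible for a function that is positive and nondecreasing to the left of $t_1$. Thus $U=\mathbb R$, and by periodicity $\kappa$ is a positive constant.

*Step 4: the term of order four.* Differentiation now gives
$$v^{(3)}=-a\kappa v+(\dot a+a^2-\kappa)\dot v,\qquad \phi v^{(4)}=\kappa(\kappa-2\dot a-a^2).$$
The coefficient of $h^4$ in (12) is therefore $\kappa(3\kappa-6\dot a+2a^2)/360$. It is nonincreasing and periodic, hence constant. So $a$ is a periodic solution of the scalar autonomous equation $\dot a=a^2/3+\text{const}$, which makes $a$ constant.

The nonzero periodic function $D=\det(v,\dot v)$ satisfies $\dot D=aD$, so $a=0$. Thus $\ddot v=-\kappa v$, and $\gamma(t)=\gamma_0+\gamma_c\cos kt+\gamma_s\sin kt$ for an integer $k\ge1$. This cycle is resonant, a contradiction. □

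### 4.4 Inputs with Many Values

The constants $c$ above come from compactness and depend on $q$. An explicit bound, valid also for growing $q$, is expressed through
$$\sigma(\gamma)=\min_{Q\succeq0,\ \lambda_{\max}(Q)=1}\ \max_t\ \dot\gamma(t)^TQ\ddot\gamma(t).$$
By periodicity and compactness, $\sigma(\gamma)>0$ holds exactly if no nonzero $Q\succeq0$ makes $|\dot\gamma|_Q$ constant. It suffices, for instance, that the functions $1$ and $\dot\gamma_i\dot\gamma_j$, $i\le j$, be linearly independent.

**Theorem 3.** *Let $\gamma$ be a cycle with $\sigma=\sigma(\gamma)>0$, and put*
$$L=\|\dot\gamma\|,\qquad \delta=\min\Big\{1,\ \frac{\sigma}{2(\|\ddot\gamma\|^2+L\|\gamma^{(3)}\|)}\Big\}.$$
*There is $C=C(\gamma)$ such that*
$$\frac{\sigma\delta^2}{64L\,mq}\le E_{m,q}(\gamma)\le\frac{C}{mq}\qquad\text{for all }2\le q\le m .$$

*Proof. Lower bound.* Consider a contractive model with an $(m,q)$-input, and normalize $\lambda_{\max}(Q)=1$. By the choice of $\delta$, there is an interval $I$ of length $\delta$ such that $\dot\gamma(t)^TQ\ddot\gamma(s)\ge\sigma/2$ for all $s,t\in I$. For $s<t$ in $I$, the vectors $d,d'$ of Lemma 2 then satisfy
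$$d^TQd'\ge\frac\sigma2(t-s)^2,\qquad |d|_Q\le L(t-s).$$
When $s$ and $t$ advance together in $I$, the length $|d|_Q$ thus grows at a rate of at least $\sigma(t-s)/(2L)$.

Put $\tau=\delta/(4m)$. The times $t$ for which $(t,t+\tau)$ lies in $I$ and contains no switching have measure at least $\delta-(m+1)\tau>\delta/2$. Two of them, $s<t$, have the same input value and satisfy $t-s\ge\delta/(2q)$. During time $\tau$, the chord of $\gamma$ grows by at least $\sigma\delta\tau/(4Lq)$, while that of $x^*$ does not grow. Hence $4\|x^*-\gamma\|\ge\sigma\delta\tau/(4Lq)$, as claimed.

*Upper bound.* For $q<2n$, use Proposition 2. Otherwise, apply the usual rounding argument (cf. [7]) to $\dot x=-x+u$ with $u\in\mathbb R^n$, and put $w=\dot\gamma+\gamma$. Divide the period into $J=\lfloor q/(2n)\rfloor$ equal blocks, and each block into $M=\lfloor m/(2nJ)\rfloor\ge1$ equal cells.

On each block, the values of $w$ lie in a cross-polytope with $2n$ vertices and diameter $O(1/J)$. In each cell of the block, apply these vertices successively, with durations that give $u$ and $w$ the same mean. This is an $(m,q)$-input. The primitive $W(t)=\int_0^t(u-w)\,ds$ vanishes at the ends of all cells, so $\|W\|=O(1/(J^2M))=O(1/(mq))$. Since $x^*-\gamma=\mathcal R\dot W$, the claim follows from (5). □

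### 4.5 Examples in 2D and 3D

Consider first the limit cycle of the Van der Pol equation $\ddot y-\mu(1-y^2)\dot y+y=0$, $\mu>0$, with state $(y,\dot y)$. It is analytic and simple. Resonance would make $y$ a constant plus a nonzero sinusoid. The term $y^2\dot y$ would then contain a third harmonic that no other term cancels. The cycle is thus nonresonant, and its optimal error with binary inputs is of exact order $1/m$. By Theorem 2, a square wave leaves an error bounded away from zero over all partitions and all nonexpansive models.

For a three-dimensional example, consider the Goodwin oscillator with an integer exponent $p\ge1$:
$$\dot x_1=\frac1{1+x_3^p}-\mu_1x_1,\qquad \dot x_2=x_1-\mu_2x_2,\qquad \dot x_3=x_2-\mu_3x_3 .$$
Along a positive periodic solution, every nonzero linear functional of the state equals $P(d/dt)x_3$ for a nonzero polynomial $P$ of degree at most two. Resonance would therefore make $x_3$ a trigonometric polynomial. The same would hold for $x_1$, and hence for $1/(1+x_3^p)$. Two real trigonometric polynomials with product $1$ are constant, so the solution would be constant. Every nonconstant positive periodic solution is thus nonresonant. By Theorem 1, a contractive model with a binary input needs $\Theta(1/\varepsilon)$ switchings per period to reproduce it with accuracy $\varepsilon$.

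## 5 Conclusion

This paper has determined the order of the optimal error in contractive synthesis of smooth cycles with binary inputs. Resonant cycles need two switchings. For every other cycle, the error is of exact order $1/m$, however many regions are used. A synthesis procedure aiming at arbitrary accuracy must therefore refine the input along with the partition. With a scalar input, it may also have to give up cones around the center of the data.

Several questions remain open. Theorem 2 is restricted to analytic planar cycles, and arbitrary norms in higher dimensions are not treated. For resonance at an even frequency, Proposition 1 uses unequal pulse widths, and it is not decided whether the symmetric wave (2) suffices. Finally, the constructions use steep couplings and ill-conditioned matrices $Q$. Bounds on these quantities preserve all lower estimates, but the optimal order under such bounds is left for future work.
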